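# Covers, packings, and Hungarian trees

Claude

*Autonomous unpublished manuscript*

**1.** Let F be a finite family of subsets of a finite set S, with repetitions allowed. A subfamily is a *cover* when every element of S lies in at least one of its members, and a *packing* when every element lies in at most one. *Minimum* and *maximum* refer to the number of members. Edmonds [3] proved that any cover which is not minimum can be improved by an exchange along an alternating tree. This is Theorem 1 below, and we give it a short proof from first principles. The same method gives his Theorem 2, on packings, and his Theorem 3, on multiple covers, whose proof he omitted.

These theorems extend the alternating path criteria of Berge [1] and of Norman and Rabin [9]. The difficulty is to make every entering set have degree two in the tree. Edmonds first finds a tree without this property, by two extremal choices. He then corrects the degrees by cutting and reconnecting branches, under two more extremal choices.

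For stable sets in graphs, a second proof can be assembled from later work. In a minimal augmenting graph, any k ≥ 1 departing vertices have at least k + 1 neighbors (Lozin and Milanič [8]; see [2, §3]). By a theorem of Lovász [7], this condition supplies a forest in which all those vertices have degree two. That route moves the difficulty into Lovász's theorem.

The proof here compares the given cover with an *arbitrary* smaller one, takes a maximum matching between the sets in which they differ, and searches from one unmatched set. The search tree already has the right degrees, since each entering set has one parent and one mate. No minimal exchange, neighborhood inequality, or repair of the tree is needed.

The search itself is classical. It is the alternating search of Kőnig [5] and Kuhn [6], and its outcome is what Edmonds later called a Hungarian tree [4]. Its use to prove the spanning tree case of Lovász's theorem is folklore; I recall it from the solution of Problem F of AtCoder Grand Contest 029. The comparison of two covers, and the view of an element as an edge between two sets, are in [3]. What this note adds is the direct reduction of all three theorems to that search, which I have not seen elsewhere. Ray-Chaudhuri [10] gave a related algorithm for multiple covers, but I have not been able to consult his paper.

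**2.** The *incidence graph* B has a vertex for each element of S and a vertex for each member of F. An element is adjacent to the sets which contain it. For C ⊆ F write C̄ = F − C. When a subgraph occurs in a set operation, it stands for its vertex set. A single vertex counts as a tree.

**THEOREM 1 (Edmonds).** *A cover C fails to be minimum exactly when some tree T in B has the following properties:*

(1) *every vertex of S ∩ T has degree two in T, with one neighbor in C and one in C̄;*

(2) *every vertex of C̄ ∩ T has degree two in T;*

(3) *the family C′ = (C − T) ∪ (C̄ ∩ T) covers S.*

PROOF OF SUFFICIENCY. Let s = |S ∩ T|. By (1), T has 2s edges, of which s meet C̄. By (2), s = 2|C̄ ∩ T|. Being a tree, T has 2s + 1 vertices, so |C ∩ T| + |C̄ ∩ T| = s + 1. Hence

|C ∩ T| = |C̄ ∩ T| + 1,

and the cover C′ has one member fewer than C. ∎

**3.** A *matching* in a graph is a set of edges no two of which share an end.

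**LEMMA.** *Let H be a finite bipartite graph, possibly with parallel edges, whose sides X and Z satisfy |X| > |Z|. Then H contains a tree K such that*

(a) *every vertex of Z ∩ K has degree two in K;*

(b) *K contains every neighbor in H of every vertex of X ∩ K.*

PROOF OF THE LEMMA. Let N be a maximum matching. Since |X| > |Z|, it misses some r ∈ X. Direct the edges of N from Z to X, and all other edges from X to Z. Start with the tree consisting of r alone. As long as some edge is directed from a vertex of the tree to a vertex outside it, adjoin that edge and that vertex. Let K be the final tree. Each of its vertices is reached from r by a directed path in K, and no edge is directed from a vertex of K to a vertex outside K.

*An edge directed into a vertex x ∈ X ∩ K is an edge of K.* Indeed, such an edge belongs to N. Thus x ≠ r and no other edge is directed into x, so the path from r to x ends with this edge. Every other edge at x is directed away from x, and so ends in K. This proves (b).

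Let z ∈ Z ∩ K. The edges of the path from r to z lie alternately outside and inside N, the first and last being outside. If N missed z, exchanging along this path would enlarge N. So exactly one edge is directed away from z, namely its edge in N. That edge ends in X ∩ K, and is therefore an edge of K. Also, exactly one edge of K is directed into z, the one with which z was adjoined. This proves (a). ∎

**4.** PROOF OF THEOREM 1. It remains to prove necessity. Let M be any cover smaller than C, and put

X = C − M,  Z = M − C,

so that |X| > |Z|. Each element y not covered by C ∩ M lies in a member of X and in a member of Z. Choose one of each, and join them by an edge labelled y. This defines a bipartite graph H with sides X and Z, whose edges have distinct labels.

Take the tree K of the lemma, and subdivide each of its edges by its label. Since the labels are distinct, the result is a tree T in B. It satisfies (1) by construction, and (2) by (a). Finally,

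C′ = (C ∩ M) ∪ (X − K) ∪ (Z ∩ K).

By (b), each edge of H has an end in X − K or in Z ∩ K. That end is a member of C′ containing the label of the edge. Every element which is not a label is covered by C ∩ M. Hence (3) holds. ∎

The weighted statement in [3, §3], which does not ask for (2), can be read from the same graph. Give the members of F real weights, and let M be a cover of smaller total weight than C. Then some component of H has more weight in X than in Z. Any spanning tree of that component satisfies (b), so its subdivision satisfies (1) and (3), with C′ lighter than C.

**5.** Suppose that S and F are the vertices and edges of a loopless graph G. Every F vertex then has degree two in B, so T is a path. By (1) and (2), its ends lie in C. Reading this path in G gives the classical case.

**COROLLARY (Norman and Rabin [9]).** *If an edge cover C of G is not minimum, then G has a trail, with distinct interior vertices and with edges alternately in C and C̄, along which an exchange produces a smaller cover.*

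**6.** Now let S be the edges of a graph and F its vertices, each vertex being regarded as the set of edges at it. This case explains why a matching argument belongs in the proof: Theorem 1 contains the marriage theorem.

To see this, let a bipartite graph have sides U and V of equal size, and suppose that every A ⊆ U has at least |A| neighbors. Add a vertex r adjacent to all of V. The cover C = U ∪ {r} is larger than the cover V, so Theorem 1 gives a tree T, which we read as a tree in the enlarged graph. By (3), all neighbors of C ∩ T lie in the smaller set V ∩ T. The hypothesis therefore forces r ∈ T, and hence V ⊆ T. Root T at r. By (2), every vertex of V has exactly one child, and these pairs form a perfect matching of the original graph.

For packings in an arbitrary family F, the construction of H requires no choices.

**THEOREM 2 (Edmonds).** *A packing D fails to be maximum exactly when some tree T in B has the following properties:*

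(1) *every vertex of S ∩ T has degree two in T, with one neighbor in D and one in D̄;*

(2) *every vertex of D ∩ T has degree two in T;*

(3) *the members of D′ = (D − T) ∪ (D̄ ∩ T) are pairwise disjoint.*

PROOF. Given T, the count in §2, with D̄ in place of C, shows that |D′| = |D| + 1.

Conversely, let P be a larger packing, and put X = P − D and Z = D − P. An element lies in at most one member of X and at most one member of Z. When it lies in one of each, join them by an edge labelled with that element. Apply the lemma, and subdivide the edges of K by their labels. The resulting tree T satisfies (1) and (2).

Two members of D′ are disjoint if both belong to D or both belong to P. Otherwise one lies in X ∩ K and the other in Z − K, and they are disjoint by (b). ∎

**7.** Assign a nonnegative integer α(y) to each y ∈ S. An *α-cover* is a subfamily of F in which each y occurs in at least α(y) members.

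Following [3], call a subgraph T of B an *α-tree* if it is given as the image of a tree T′ under an incidence-preserving map which is bijective on edges, with the following multiplicities. Each vertex of F ∩ T has exactly one preimage, and each y ∈ S ∩ T has at most α(y) preimages. A vertex of T′ is said to be of type S, C, or C̄ according to its image.

**THEOREM 3 (Edmonds).** *An α-cover C fails to be minimum exactly when some α-tree T in B has the following properties:*

(1) *every vertex of T′ of type S has degree two, with one neighbor of type C and one of type C̄;*

(2) *every vertex of C̄ ∩ T has degree two in T;*

(3) *the family C′ = (C − T) ∪ (C̄ ∩ T) is an α-cover.*

PROOF. The vertices of F ∩ T correspond one-to-one to their preimages, and have the same degrees. So the count in §2, made in T′, proves sufficiency.

For necessity, let M be a smaller α-cover, and put X = C − M and Z = M − C. Let k(y) be the number of members of C ∩ M containing y, and put

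d(y) = max{0, α(y) − k(y)}.

Each of X and Z has at least d(y) members containing y. Choose d(y) such members from each side, and pair them by d(y) disjoint edges labelled y. Doing this for every y defines H.

Take K from the lemma, and subdivide each edge once to obtain T′. Map each old vertex to itself, and each new vertex to the label of its edge. Let T be the image in B. The map is one-to-one on edges, because edges of H with the same label have no common end. Each y has at most d(y) ≤ α(y) preimages. Thus T is an α-tree. It satisfies (1) by construction, and (2) by (a).

As in §4, C′ contains C ∩ M and an end of every edge of H. The d(y) edges labelled y are disjoint, and their ends lie outside C ∩ M. Hence at least k(y) + d(y) ≥ α(y) members of C′ contain y, which proves (3). ∎
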